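\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A short proof of the learning rates of needlet kernel methods for spherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin obtained almost optimal learning rates, with exponential confidence, for kernel ridge regression and $l^q$ $(0<q\le2)$ kernel regularization with the needlet kernel on the sphere. We derive both upper bounds from one deviation inequality, which we prove by a symmetrization and a count of the cells cut out by half-spaces. Applied to the data, the inequality bounds the sample error. Applied with all responses equal to zero, it yields the cubature formula needed for the $l^q$ schemes. The lower bounds are also proved directly. No chaining, norming sets, matrix concentration or spatial localization is used. The Jackson estimate used in the original proofs fails on the stated Sobolev class. We assume a weaker estimate, and show that the theorems are false if it is dropped.
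\end{abstract}
\end{frontmatter}

\section{Introduction}

Regression problems in geophysics and cosmology often have predictors that lie on a sphere. The needlets of Narcowich, Petrushev and Ward \cite{NPW} suit such data because they are localized in space and in frequency. Lin \cite{Lin} proposed their kernel for use in kernel methods and stated two theorems about it. By the first, kernel ridge regression (KRR) is almost minimax optimal for every small regularization parameter, including zero. By the second, so is every $l^q$ kernel regularization scheme ($l^q$-KRS) with $0<q\le2$, for parameters up to order $m^{q-1}\varepsilon$. Here $m$ is the sample size and $\varepsilon$ is the accuracy.

The proofs in \cite{Lin} combine several tools. The sample error is split in two and handled by Bernstein's inequality, a ratio inequality and a covering number estimate. The $l^q$ schemes also require a Marcinkiewicz--Zygmund inequality, obtained by chaining, and the theory of norming sets. The lower bounds are quoted from \cite{DKPT}. The shortest alternative that we know in the literature still needs two separate theories for the upper bounds. The sample error can be treated by the inequality of Lee, Bartlett and Williamson \cite{LBW}, \cite[Th.~11.4]{GKKW}, together with packing estimates for Vapnik--Chervonenkis classes \cite[Chap.~9]{GKKW}. The chaining can be replaced by matrix concentration \cite{Tropp,CDL}, as is done on the sphere in \cite{FHJU}. There is also a short leave-one-out analysis of truncated least squares \cite{MVZ}, but it bounds only the expected error.

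Our aim is to show that one elementary inequality, Lemma \ref{DEV}, does all the probabilistic work in the upper bounds. The main observation is that the cubature formula needs no probability theory of its own. A polynomial can be scaled down until truncation leaves it unchanged, and for zero responses the sample error bound then becomes a Marcinkiewicz--Zygmund inequality. We prove the lemma and the lower bounds in full. The only background needed is the elementary theory of spherical harmonics.

The ingredients have known origins. Lemma \ref{DEV} is an inequality of the type in \cite{LBW,GKKW}. Its proof uses the ghost sample of Vapnik and Chervonenkis \cite{VC} and the quadratic offset of Liang, Rakhlin and Sridharan \cite{LRS}, arranged so that no contraction step is needed. Bounding a quadratic form from below through a class of bounded functions is in the spirit of the small-ball method \cite{KM}. Cubature weights of least norm appear in \cite{LGM}, and the use of cubature to place a polynomial in the sample dependent hypothesis space is taken from \cite{Lin}. The lower bounds follow Assouad's method \cite[Chap.~2]{Tsybakov}.

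The theorems of \cite{Lin} are not true exactly as printed (we refer throughout to the arXiv version). We prove them in the form that the proofs there address. In particular, we use the parameter values from those proofs, and we make a weaker form of their Jackson estimate a hypothesis. The differences are listed after each theorem, and Section 6 gives counterexamples to the printed versions.

Section 2 recalls the needlet kernel. Sections 3 and 4 state the results for KRR and $l^q$-KRS, Section 5 contains the proofs, and Section 6 discusses the hypotheses.

\section{The needlet kernel}

Let $\omega$ be the uniform probability measure on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$, and let $\|\cdot\|_2$ be the norm of $L^2(\omega)$. This normalization is implicit in \cite[Lemma 5.2]{Lin}, and another one changes only constants. Let $\{Y_{k,j}\}_j$ be a real orthonormal basis of the space $\mathbf H_k^d$ of spherical harmonics of degree $k$. The polynomials of degree at most $n$ on $\mathbf S^d$ form the space $\Pi_n^d=\bigoplus_{k\le n}\mathbf H_k^d$, of dimension $N_n\sim n^d$. The addition formula \cite[Chap.~1]{DaiXu} gives
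\begin{equation}\label{add}
 \sum_jY_{k,j}(x)^2=\dim\mathbf H_k^d=O\big((k+1)^{d-1}\big),\qquad x\in\mathbf S^d.
\end{equation}
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{nik}
 \|Q\|_\infty^2\le N_n\|Q\|_2^2,\qquad Q\in\Pi_n^d.
\end{equation}

Let $\eta:[0,\infty)\to[0,1]$ equal $1$ on $[0,1]$ and vanish outside $[0,2]$, and put
$$
 K_n(x,x')=\sum_{k,j}\eta(k/n)Y_{k,j}(x)Y_{k,j}(x').
$$
For smooth $\eta$ this is the needlet kernel \cite{NPW}. Its reproducing kernel Hilbert space $\mathcal H_K$ is spanned by the $Y_{k,j}$ with $\eta(k/n)>0$. The norm is $\|f\|_{K_n}^2=\sum\eta(k/n)^{-1}\hat f_{k,j}^2$, where $\hat f_{k,j}=\int fY_{k,j}\,d\omega$. Thus $K_n(x,\cdot)\in\mathcal H_K\subset\Pi_{2n}^d$, and every $P\in\Pi_n^d$ belongs to $\mathcal H_K$ and satisfies
\begin{equation}\label{rep}
 \|P\|_{K_n}=\|P\|_2,\qquad P(x)=\int P(x')K_n(x',x)\,d\omega(x').
\end{equation}
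We write $N=N_{2n}$ throughout.

\section{Kernel ridge regression with the needlet kernel}

Let ${\bf z}=(z_i)_{i=1}^m$, $z_i=(x_i,y_i)$, be drawn independently from a distribution $\rho$ on $\mathbf S^d\times[-M,M]$. Denote its marginal by $\rho_X$, the norm of $L^2(\rho_X)$ by $\|\cdot\|_\rho$, and its regression function by $f_\rho:\mathbf S^d\to[-M,M]$. Put
$$
 \mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad
 \mathcal E_{\bf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,
$$
so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. The accuracy confidence function \cite{DKPT} of a class $\mathcal M$ of distributions is
$$
 {\bf AC}_m(\mathcal M,\varepsilon)=\inf_{f_{\bf z}}\sup_{\rho\in\mathcal M}
 \mathbf P^m\{\|f_\rho-f_{\bf z}\|_\rho^2>\varepsilon\},
$$
where the infimum is over all estimators.

For $r>d/2$, the Sobolev class $W_r$ consists of the continuous $f$ with $\sum_{k,j}(k+\frac{d-1}2)^{2r}\hat f_{k,j}^2\le1$. For $A\ge1$, let $\mathcal M_A$ be the class of all $\rho$ with $f_\rho\in W_r$ such that for each $n\ge1$ some $P_n\in\Pi_n^d$ satisfies
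\begin{equation}\label{jack}
 \|f_\rho-P_n\|_\rho\le An^{-r},\qquad \|P_n\|_2\le M,\qquad \|P_n\|_\infty\le M+A.
\end{equation}
This Jackson condition holds, for a suitable $A$, in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{$\rho_X$ is arbitrary and $e_n:=\min_{P\in\Pi_n^d}\|f_\rho-P\|_\infty=O(n^{-r})$.} Multiplying a best approximant by $M/(M+e_n)$ gives $P_n$ with $\|P_n\|_\infty\le M$ and $\|f_\rho-P_n\|_\infty\le2e_n$.
\item[(b)] \emph{$f_\rho\in W_r$ is arbitrary and $\rho_X$ has a bounded density.} Let $P_n$ be the orthogonal projection of $f_\rho$ onto $\Pi_n^d$ in $L^2(\omega)$. Then $\|P_n\|_2\le M$ and $\|f_\rho-P_n\|_2\le n^{-r}$. By (\ref{add}) and the Cauchy--Schwarz inequality, $\|f_\rho-P_n\|_\infty^2\le\sum_{k\ge1}k^{-2r}\dim\mathbf H_k^d<\infty$.
\end{enumerate}

The KRR estimate is any
\begin{equation}\label{krr}
 f_{{\bf z},\lambda}\in\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\bf z}(f)+\lambda\|f\|_{K_n}^2\big\},
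\end{equation}
followed by the truncation $\pi_Mu=\max\{-M,\min\{M,u\}\}$. We take $n\sim\varepsilon^{-1/(2r)}$. Precisely, we fix any $c_0\ge(4A)^{1/r}$ and require
\begin{equation}\label{degree}
 (4A)^{1/r}\varepsilon^{-1/(2r)}\le n\le c_0\varepsilon^{-1/(2r)}+1.
\end{equation}

\begin{theorem}\label{T1}
Let $r>d/2$, $m\ge2$ and $\varepsilon>0$. Let $n$ satisfy (\ref{degree}) and let $0\le\lambda\le M^{-2}\varepsilon$. There are positive constants $C_1,\dots,C_4,\varepsilon^*$, depending only on $M,A,r,d,c_0$, such that
\begin{equation}\label{phase}
 \varepsilon_-:=C_1m^{-2r/(2r+d)}\le\varepsilon_+:=C_2(m/\log m)^{-2r/(2r+d)}
\end{equation}
and the following hold. If $\varepsilon<\varepsilon_-$, then
\begin{equation}\label{neg1}
 \sup_{\rho\in\mathcal M_A}\mathbf P^m\{\|f_\rho-\pi_Mf_{{\bf z},\lambda}\|_\rho^2>\varepsilon\}
 \ge{\bf AC}_m(\mathcal M_A,\varepsilon)\ge\frac1{22}.
\end{equation}
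If $\varepsilon\ge\varepsilon_+$, then
\begin{equation}\label{pos1}
 e^{-C_3m\varepsilon}\le{\bf AC}_m(\mathcal M_A,\varepsilon)
 \le\sup_{\rho\in\mathcal M_A}\mathbf P^m\{\|f_\rho-\pi_Mf_{{\bf z},\lambda}\|_\rho^2>\varepsilon\}
 \le e^{-C_4m\varepsilon},
\end{equation}
where the first inequality is asserted for $\varepsilon\le\varepsilon^*$.
\end{theorem}

This is \cite[Theorem 3.1]{Lin} with three corrections. First, (\ref{jack}) is a hypothesis. The proofs in \cite{Lin} use the stronger estimate in (a), which Lemma 5.1 there asserts for all of $W_r$. Remark \ref{R1} shows that this assertion is false, and that the theorem is false without (\ref{jack}). Second, the degree is printed as $n\sim\varepsilon^{-r/d}$, whereas the proof in \cite{Lin} takes $n\sim\varepsilon^{-1/(2r)}$. Third, the lower bound needs an upper limit on $\varepsilon$, because the zero estimator gives ${\bf AC}_m=0$ for $\varepsilon\ge M^2$.

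Our upper bound uses only (\ref{jack}), so it covers case (a) for every marginal, whether or not $f_\rho\in W_r$. The lower bounds hold a fortiori for the class of all $\rho$ with $f_\rho\in W_r$.

\section{$l^q$ kernel regularization schemes with the needlet kernel}

Let $\mathcal H_{K,{\bf z}}$ be the span of $K_n(x_1,\cdot),\dots,K_n(x_m,\cdot)$. For $f$ in this space, let $\Omega_{\bf z}^q(f)$ be the infimum of $\sum_i|a_i|^q$ over all representations $f=\sum_ia_iK_n(x_i,\cdot)$. The $l^q$-KRS estimate is any
\begin{equation}\label{krs}
 f_{{\bf z},\lambda,q}\in\arg\min_{f\in\mathcal H_{K,{\bf z}}}\big\{\mathcal E_{\bf z}(f)+\lambda\Omega_{\bf z}^q(f)\big\}.
\end{equation}
As in \cite{Lin}, the distortion $D_{\rho_X}$ is the norm of the identity map from $L^2(\rho_X)$ to $L^2(\omega)$, so that $\|f\|_2\le D_{\rho_X}\|f\|_\rho$. For $D\ge1$, put $\mathcal M_{A,D}=\{\rho\in\mathcal M_A:D_{\rho_X}\le D\}$.

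\begin{theorem}\label{T2}
Let $r>d/2$, $0<q\le2$, $m\ge2$ and $\varepsilon>0$. Let $n$ satisfy (\ref{degree}), let $0\le\lambda\le m^{q-1}\varepsilon$, and put $C_0=\max\{1,2(2DM)^q\}$. There are positive constants $C_1,\dots,C_4,\varepsilon^*$, depending only on $M,A,D,q,r,d,c_0$, such that the following hold with $\varepsilon_-\le\varepsilon_+$ as in (\ref{phase}). If $\varepsilon<\varepsilon_-$, then
\begin{equation}\label{neg2}
 \sup_{\rho\in\mathcal M_{A,D}}\mathbf P^m\{\|f_\rho-\pi_Mf_{{\bf z},\lambda,q}\|_\rho^2>\varepsilon\}
 \ge{\bf AC}_m(\mathcal M_{A,D},\varepsilon)\ge\frac1{22}.
\end{equation}
If $\varepsilon\ge\varepsilon_+$, then
\begin{equation}\label{pos2}
\begin{split}
 e^{-C_3m\varepsilon}&\le{\bf AC}_m(\mathcal M_{A,D},C_0\varepsilon)\\
 &\le\sup_{\rho\in\mathcal M_{A,D}}\mathbf P^m\{\|f_\rho-\pi_Mf_{{\bf z},\lambda,q}\|_\rho^2>C_0\varepsilon\}
 \le e^{-C_4D^{-1}m\varepsilon},
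\end{split}
\end{equation}
where the first inequality is asserted for $\varepsilon\le\varepsilon^*$. If $\lambda\le m^{q-1}\varepsilon/C_0$, then (\ref{pos2}) also holds with $\varepsilon$ in place of $C_0\varepsilon$.
\end{theorem}

This is \cite[Theorem 4.1]{Lin}, whose constants likewise depend on $\rho$, with the corrections above and two more. The range of $\lambda$ is the one in the introduction and the proof of \cite{Lin}. The printed range $\lambda\le m^{1-q}\varepsilon$ is contained in it for $q\ge1$ and is too large for $q<1$. The accuracy also carries a constant factor, as it does in the proof in \cite{Lin}, which ends with $6\varepsilon$. Remark \ref{R2} treats both points.

\section{Proofs}

We write $\mathcal R(f)=\|f-f_\rho\|_\rho^2$ and $\mathcal R_{\bf z}(f)=\mathcal E_{\bf z}(f)-\mathcal E_{\bf z}(f_\rho)$. In both theorems, the inequalities comparing ${\bf AC}_m$ with a particular estimator hold by definition.

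\subsection{Proof of Theorem \ref{T1}}

Truncated polynomials have no finite nets of small radius in the uniform norm, as the functions $\pi_M(t\,x\cdot e)$ with $e\in\mathbf S^d$ and $t\to\infty$ show. We therefore cannot use the covering estimate \cite[Lemma 5.6]{Lin}. Instead we count rounded values at finitely many points, using a crude form of Schl\"afli's classical bound.

\begin{lemma}\label{CELLS}
Let $\ell_1,\dots,\ell_k$ be affine functions on a real affine space of dimension $p$. Put two points in the same cell if they satisfy the same inequalities among $\ell_1\ge0,\dots,\ell_k\ge0$. Then there are at most $(k+1)^p$ cells.
\end{lemma}

\begin{proof}
This is clear if $k=0$ or $p=0$. The cells of $\ell_1,\dots,\ell_{k-1}$ are convex, so $\ell_k$ splits one of them only if $\ell_k$ is nonconstant and the cell meets the hyperplane $\ell_k=0$. By induction on $k$, there are at most $k^p+k^{p-1}\le(k+1)^p$ cells.
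\end{proof}

\begin{lemma}\label{DEV}
Let $B,t>0$, and let $\rho$ be any distribution on $\mathbf S^d\times[-B,B]$. With confidence at least $1-(4m)^{2N}\exp\{-mt/(120B^2)\}$,
\begin{equation}\label{dev}
 |\mathcal R(f)-\mathcal R_{\bf z}(f)|\le\tfrac13\mathcal R(f)+t\qquad\mbox{for all } f\in\pi_B\Pi_{2n}^d.
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $B=1$. By continuity it suffices to consider $f=\pi_1Q$ with $Q$ in a countable dense subset of $\Pi_{2n}^d$, so all suprema below are measurable.

\emph{Rounding.} Let $\mathcal F$ be the class of rounded functions $\lfloor m\pi_1Q\rfloor/m$, and put
$$
 \Delta=\sup_{f\in\mathcal F}\big\{|\mathcal R(f)-\mathcal R_{\bf z}(f)|-\tfrac13\mathcal R(f)\big\}.
$$
Rounding keeps values in $[-1,1]$ and changes each of $\mathcal R$ and $\mathcal R_{\bf z}$ by at most $4/m$. So if (\ref{dev}) fails, then $\Delta>t-10/m$. The rounded value at $x$ is determined by which of the $2m$ inequalities $Q(x)\ge j/m$, $-m<j\le m$, hold. By Lemma \ref{CELLS}, $\mathcal F$ has at most $(4m^2+1)^N$ distinct restrictions to any $2m$ points.

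\emph{Symmetrization.} For $f\in\mathcal F$ and $s=\pm1$, put
$$
 u=f-f_\rho,\qquad h=s\big\{(f-y)^2-(f_\rho-y)^2\big\}-\tfrac16u^2.
$$
The expression in braces is at most $4|u|$ in absolute value, and $|u|\le2$. Hence $h^2\le20u^2$. Let ${\bf z}'$ be an independent copy of ${\bf z}$. For $\sigma\in\{-1,1\}^m$, put
$$
 U=\sum_{i=1}^m\big(u(x_i)^2+u(x_i')^2\big),\qquad
 T_\sigma=\sum_{i=1}^m\sigma_i\big(h(z_i')-h(z_i)\big)-\tfrac16U.
$$
For $\sigma={\bf 1}=(1,\dots,1)$ the terms $u(x_i)^2$ cancel, and
$$
 \mathbf E_{{\bf z}'}T_{\bf 1}=m\big\{s(\mathcal R(f)-\mathcal R_{\bf z}(f))-\tfrac13\mathcal R(f)\big\}.
$$
The supremum of the right side over $f$ and $s$ is $m\Delta$. Exchanging $z_i$ and $z_i'$ preserves both $U$ and the law of $({\bf z},{\bf z}')$. With $\tau=1/120$ and $\sigma$ uniform and independent of the samples, Jensen's inequality therefore gives
\begin{equation}\label{sym}
 \mathbf Ee^{\tau m\Delta}\le\mathbf E\sup_{f,s}e^{\tau T_{\bf 1}}=\mathbf E\sup_{f,s}e^{\tau T_\sigma}.
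\end{equation}
Fix ${\bf z}$ and ${\bf z}'$. The last supremum is then over at most $2(4m^2+1)^N$ functions of $\sigma$. Since $\cosh v\le e^{v^2/2}$, each of them satisfies
$$
 \mathbf E_\sigma e^{\tau T_\sigma}
 \le\exp\Big\{\frac{\tau^2}2\sum_{i=1}^m\big(h(z_i')-h(z_i)\big)^2-\frac\tau6U\Big\}
 \le e^{(20\tau^2-\tau/6)U}=1.
$$
Bounding the supremum in (\ref{sym}) by the sum, we get $\mathbf Ee^{\tau m\Delta}\le2(4m^2+1)^N$. By Markov's inequality, (\ref{dev}) fails with probability at most
$$
 2e^{1/12}(4m^2+1)^Ne^{-mt/120}\le(4m)^{2N}e^{-mt/120},
$$
as claimed.
\end{proof}

The lemma shows that any polynomial which fits the data almost as well as $P_n$ generalizes well, however it was computed.

\begin{proposition}\label{ORACLE}
Assume (\ref{jack}) and (\ref{degree}), and put $B=M+A$. With confidence at least $1-(4m)^{2N}\exp\{-m\varepsilon/(2880B^2)\}$, every $f\in\Pi_{2n}^d$ satisfies
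\begin{equation}\label{oracle}
 \|f_\rho-\pi_Mf\|_\rho^2\le\frac\varepsilon4+\frac32\big(\mathcal E_{\bf z}(f)-\mathcal E_{\bf z}(P_n)\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $t=\varepsilon/24$ and $\delta=\mathcal E_{\bf z}(f)-\mathcal E_{\bf z}(P_n)$. Since $f_\rho$ and the $y_i$ are bounded by $M\le B$, we have $\mathcal R(\pi_Mf)\le\mathcal R(\pi_Bf)$ and $\mathcal R_{\bf z}(\pi_Bf)\le\mathcal R_{\bf z}(f)=\mathcal R_{\bf z}(P_n)+\delta$. Applying (\ref{dev}) first to $\pi_Bf$ and then to $P_n=\pi_BP_n$ gives
$$
 \mathcal R(\pi_Mf)\le\tfrac32\big(\mathcal R_{\bf z}(P_n)+\delta+t\big)\le2\mathcal R(P_n)+3t+\tfrac32\delta.
$$
Finally, $\mathcal R(P_n)\le A^2n^{-2r}\le\varepsilon/16$.
\end{proof}

We now deduce the upper bound in (\ref{pos1}). Let $f=f_{{\bf z},\lambda}$. The derivative of the objective in (\ref{krr}) at $f$ in the direction $P_n-f$ vanishes, and $\mathcal E_{\bf z}$ is convex. Together with (\ref{rep}) and (\ref{jack}), this gives
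$$
 \mathcal E_{\bf z}(f)-\mathcal E_{\bf z}(P_n)\le2\lambda\langle f,P_n-f\rangle_{K_n}
 \le\frac\lambda2\|P_n\|_{K_n}^2\le\frac{\lambda M^2}2\le\frac\varepsilon2.
$$
So the right side of (\ref{oracle}) is at most $\varepsilon$.

It remains to simplify the confidence. The squared error never exceeds $4M^2$, so we may assume $\varepsilon_+\le\varepsilon\le4M^2$. Then (\ref{degree}) gives $N\le c_1\varepsilon^{-d/(2r)}$, with $c_1$ depending only on $M,r,d,c_0$. If $C_2\ge2$, then $\varepsilon\ge\varepsilon_+$ implies $\log m\le m\varepsilon^{1+d/(2r)}/C_2$. Since $m\ge2$, it follows that
\begin{equation}\label{absorb}
 2(4m)^{2N}\le m^{7N}\le\exp\{7c_1m\varepsilon/C_2\}.
\end{equation}
The upper bound in (\ref{pos1}) follows with $C_4=1/(5760B^2)$ and $C_2=\max\{2,7c_1/C_4\}$.

Both lower bounds come from one family of polynomials with random signs.

\begin{proposition}\label{LOWER}
There are $C_1\in(0,1]$ and $C_3,\varepsilon^*>0$, depending only on $M,r,d$, such that
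$$
 {\bf AC}_m(\mathcal M_{1,1},\varepsilon)\ge
 \begin{cases}
 1/22,&0<\varepsilon<C_1m^{-2r/(2r+d)},\\
 e^{-C_3m\varepsilon},&1/m\le\varepsilon\le\varepsilon^*.
 \end{cases}
$$
\end{proposition}

\begin{proof}
Let $k\ge0$ and $L=N_k$, and list the basis harmonics of degree at most $k$ as $\phi_1,\dots,\phi_L$. Suppose that $b>0$ satisfies
\begin{equation}\label{cube}
 bL\le M/2,\qquad b\sqrt L\,(k+d)^r\le1.
\end{equation}
For $\sigma\in\{-1,1\}^L$, put $f_\sigma=b\sum_j\sigma_j\phi_j$. Then $f_\sigma\in W_r$. By (\ref{nik}), $f_\sigma$ and its projections onto the spaces $\Pi_n^d$ are bounded by $M/2$. Let $\rho_\sigma$ have density $p_\sigma=1+yf_\sigma(x)/M^2\ge1/2$ with respect to the product of $\omega$ and the uniform law on $\{-M,M\}$. Its marginal is $\omega$ and its regression function is $f_\sigma$. The projections satisfy (\ref{jack}) with $A=1$, so $\rho_\sigma\in\mathcal M_{1,1}$.

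Let $p,p'$ be the densities for two sign vectors that differ in one coordinate. Since $(\sqrt p+\sqrt{p'})^2\ge2$,
$$
 \int\sqrt{pp'}=1-\frac12\int(\sqrt p-\sqrt{p'})^2\ge1-\frac14\int(p-p')^2=1-\frac{b^2}{M^2}\ge e^{-2b^2/M^2}.
$$
For the $m$-fold product densities $p_m,p_m'$, the Cauchy--Schwarz inequality gives
$$
 \frac12\int\min\{p_m,p_m'\}\ge\frac14\Big(\int\sqrt{p_mp_m'}\Big)^2\ge\theta:=\frac14e^{-4mb^2/M^2}.
$$
The left side bounds from below the average error probability of any test between the two distributions.

Now draw $\sigma$ uniformly. Given an estimator $f_{\bf z}$, guess $\sigma_j$ by the sign of $\int f_{\bf z}\phi_j\,d\omega$, breaking ties arbitrarily, and let $H$ be the number of wrong guesses. The testing bound and Bessel's inequality give
$$
 \mathbf EH\ge\theta L,\qquad \|f_\sigma-f_{\bf z}\|_2^2\ge b^2H.
$$
A lower bound for a probability averaged over $\sigma$ holds for at least one $\sigma$, so it remains to choose $k$ and $b$.

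First take $k=\lceil m^{1/(2r+d)}\rceil$ and $b=c/\sqrt m$. Since $L\sim m^{d/(2r+d)}$ and $2r>d$, (\ref{cube}) holds for a small $c=c(M,r,d)\le M/2$. Then $\theta\ge1/(4e)>1/11$. As $H\le L$, we have $H\ge L/22$ with probability at least $1/22$. On this event the squared error is at least $b^2L/22\ge C_1m^{-2r/(2r+d)}$.

Next take $k=0$ and $b^2=2\varepsilon$, so that $L=1$. Then (\ref{cube}) holds for $\varepsilon\le\varepsilon^*:=\frac12\min\{M^2/4,d^{-2r}\}$. The squared error is at least $2\varepsilon$ with probability at least $\theta=\frac14e^{-8m\varepsilon/M^2}$. For $m\varepsilon\ge1$, this is at least $e^{-C_3m\varepsilon}$ with $C_3=2+8/M^2$.
\end{proof}

Since $C_1\le1$, $C_2\ge2$ and $m\ge2$, we have $\varepsilon_-\le\varepsilon_+$ and $m\varepsilon_+\ge1$. As $\mathcal M_{1,1}\subset\mathcal M_A$, Proposition \ref{LOWER} gives the lower bounds in (\ref{neg1}) and (\ref{pos1}). This proves Theorem \ref{T1}.

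\subsection{Proof of Theorem \ref{T2}}

Proposition \ref{ORACLE} already applies to $f_{{\bf z},\lambda,q}\in\Pi_{2n}^d$. We only need to show that $P_n$ is a competitor in (\ref{krs}) with a small penalty. This follows from Lemma \ref{DEV} with zero responses.

\begin{proposition}\label{CUB}
Let $D_{\rho_X}\le D$. With confidence at least $1-(4m)^{2N}\exp\{-m/(360D^2N)\}$, every $P\in\Pi_n^d$ belongs to $\mathcal H_{K,{\bf z}}$ and satisfies
$$
 \Omega_{\bf z}^q(P)\le m^{1-q}(2D\|P\|_2)^q,\qquad 0<q\le2.
$$
\end{proposition}

\begin{proof}
Write $\|Q\|_{\bf z}^2=\frac1m\sum_iQ(x_i)^2$. Apply Lemma \ref{DEV} to the sample $(x_i,0)_{i=1}^m$, with $B=1$ and $t=1/(3D^2N)$. If $Q\in\Pi_{2n}^d$ and $\|Q\|_2^2=1/N$, then $Q=\pi_1Q$ by (\ref{nik}), and $\|Q\|_\rho^2\ge3t$. So (\ref{dev}) gives $\|Q\|_{\bf z}^2\ge\frac23\|Q\|_\rho^2-t\ge t$. By homogeneity,
$$
 \|Q\|_2\le2D\|Q\|_{\bf z}\qquad\mbox{for all }Q\in\Pi_{2n}^d.
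$$
Thus $\|\cdot\|_{\bf z}$ is a Hilbert norm on $\Pi_{2n}^d$, for which the functional $Q\mapsto\int PQ\,d\omega$ has norm at most $2D\|P\|_2$. Its Riesz representer $G$ satisfies
$$
 \int PQ\,d\omega=\frac1m\sum_{i=1}^mG(x_i)Q(x_i),\qquad \|G\|_{\bf z}\le2D\|P\|_2.
$$
Taking $Q=K_n(\cdot,x)$ and using (\ref{rep}), we get $P=\sum_ia_iK_n(x_i,\cdot)$ with $a_i=G(x_i)/m$. Since $q\le2$, the power mean inequality gives $\sum_i|a_i|^q\le m^{1-q}\|G\|_{\bf z}^q$.
\end{proof}

Suppose that the events of Propositions \ref{ORACLE} and \ref{CUB} both occur. By (\ref{krs}), $\mathcal E_{\bf z}(f_{{\bf z},\lambda,q})-\mathcal E_{\bf z}(P_n)\le\lambda\Omega_{\bf z}^q(P_n)$, so (\ref{oracle}) gives
$$
 \|f_\rho-\pi_Mf_{{\bf z},\lambda,q}\|_\rho^2
 \le\frac\varepsilon4+\frac32(2DM)^q\lambda m^{1-q}
 \le\frac\varepsilon4+\frac34C_0\lambda m^{1-q}.
$$
This is at most $C_0\varepsilon$ if $\lambda\le m^{q-1}\varepsilon$, and at most $\varepsilon$ if $\lambda\le m^{q-1}\varepsilon/C_0$.

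As before, we may assume $\varepsilon_+\le\varepsilon\le4M^2$. Since $r>d/2$, we have $N\varepsilon\le c_2:=c_1(4M^2)^{1-d/(2r)}$. The probability that either event fails is therefore at most $2(4m)^{2N}e^{-2\gamma m\varepsilon}$, where
$$
 2\gamma=\min\Big\{\frac1{2880B^2},\frac1{360c_2D^2}\Big\},\qquad B=M+A.
$$
By (\ref{absorb}) with $C_2=\max\{2,7c_1/\gamma\}$, this is at most $e^{-\gamma m\varepsilon}$. The upper bound in (\ref{pos2}) follows with $C_4=\gamma D$.

Finally, $\mathcal M_{1,1}\subset\mathcal M_{A,D}$. Proposition \ref{LOWER}, applied at $\varepsilon$ and at $C_0\varepsilon$, gives the lower bounds in (\ref{neg2}) and (\ref{pos2}), after $C_3$ is multiplied by $C_0$ and $\varepsilon^*$ is divided by $C_0$. This proves Theorem \ref{T2}.

\section{Conclusion and discussion}

The upper bounds for KRR and for all $l^q$-KRS follow from Lemma \ref{DEV}. About the kernel we used only (\ref{rep}) and the inclusion $\mathcal H_K\subset\Pi_{2n}^d$. In \cite{Lin}, the insensitivity to $q$ is attributed to the spatial localization of the needlet kernel. The proof above shows that frequency localization suffices, since it applies equally to the sharp cutoff $\eta={\bf 1}_{[0,1]}$.

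We close with two remarks that justify the corrections to the printed statements. Neither is used in the proofs.

\begin{remark}\label{R1}\normalfont
Condition (\ref{jack}) cannot be dropped from either theorem, even for a fixed marginal of finite distortion. Let $d\ge2$, let $\nu$ be the uniform probability measure on the great circle $(\cos\varphi,\sin\varphi,0,\dots,0)$, and let $\rho_X=(\omega+\nu)/2$. Then $D_{\rho_X}\le\sqrt2$. Given $\varepsilon$ and $n\sim\varepsilon^{-1/(2r)}$, put $k=8n$, $b=5\sqrt\varepsilon$ and
$$
 y=f_\rho(x)=bZ_k(x),\qquad Z_k(x)=\mathrm{Re}\,\big(x^{(1)}+\mathrm{i}x^{(2)}\big)^k\in\mathbf H_k^d,
$$
where $x^{(1)},x^{(2)}$ are the first two coordinates of $x$. We have $|Z_k|\le1$, and $\|Z_k\|_2\to0$ as $k\to\infty$ by dominated convergence. Since $bk^r$ stays bounded, $f_\rho\in W_r$ and $|f_\rho|\le M$ for all small $\varepsilon$.

On the circle, $f_\rho=b\cos k\varphi$, while any $Q\in\Pi_{2n}^d$ vanishes identically or has at most $4n$ zeros. So on at least half of the $8n$ periods of $\cos k\varphi$, the function $\pi_MQ$ does not change sign. On each such period the mean of $(f_\rho-\pi_MQ)^2$ is at least $b^2/4$. Hence
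$$
 \|f_\rho-\pi_MQ\|_\rho^2\ge b^2/16>\varepsilon\qquad\mbox{for all }Q\in\Pi_{2n}^d.
$$
Both estimators thus fail with probability one, for every $m$ and $\lambda$. Replacing $5$ by a larger constant rules out any fixed multiple of $\varepsilon$, and also shows that the uniform estimate in case (a) does not hold with one constant on all of $W_r$.
\end{remark}

\begin{remark}\label{R2}\normalfont
The printed parameter values also fail. In the following examples $\rho_X=\omega$. We use the bound $|K_n|\le N$, which follows from (\ref{add}).

\emph{The degree $n\sim\varepsilon^{-r/d}$.} Let $y\equiv0$, $\lambda=0$, $2r^2>2r+d$ and $\varepsilon=\varepsilon_+$. For large $m$ we have $N_n>m$, so a nonzero $Q\in\Pi_n^d$ vanishes at all the $x_i$. Every multiple $tQ$ solves (\ref{krr}), and $\|\pi_M(tQ)\|_\rho^2\to M^2$ as $t\to\infty$.

\emph{The value $\lambda=m^{1-q}\varepsilon$ for $q<1$.} Let $y\equiv c$ for a small $c>0$, fix $\varepsilon<c^2$, and let $m\to\infty$. Comparison with zero gives $\lambda\Omega_{\bf z}^q(f_{{\bf z},\lambda,q})\le c^2$. Hence $\|f_{{\bf z},\lambda,q}\|_\infty\le N(c^2/\lambda)^{1/q}\to0$, and the squared error tends to $c^2>\varepsilon$.

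\emph{The omission of $C_0$.} Let $d=2$, $r=6$, $q=n=A=1$ and $y\equiv M=64$, so that $\rho\in\mathcal M_{1,1}$ and $N=9$. Take $\lambda=\varepsilon=M^2/2$. Since $\mathcal E_{\bf z}(f)\ge M^2-2MN\Omega_{\bf z}^1(f)$ and $\lambda>2MN$, the only solution of (\ref{krs}) is zero. Its squared error is $2\varepsilon$ for every $m$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CDL} A. Cohen, M. A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013) 819--834.
\bibitem{DaiXu} F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, 2013.
\bibitem{DKPT} R. DeVore, G. Kerkyacharian, D. Picard, V. Temlyakov, Approximation methods for supervised learning, Found. Comput. Math. 6 (2006) 3--58.
\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn, T. Ullrich, Marcinkiewicz--Zygmund inequalities for scattered and random data on the $q$-sphere, arXiv:2303.00045.
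\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.
\bibitem{KM} V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015) 12991--13008.
\bibitem{LGM} Q. T. Le Gia, H. N. Mhaskar, Localized linear polynomial operators and quadrature formulas on the sphere, SIAM J. Numer. Anal. 47 (2008) 440--466.
\bibitem{LBW} W. S. Lee, P. L. Bartlett, R. C. Williamson, Efficient agnostic learning of neural networks with bounded fan-in, IEEE Trans. Inform. Theory 42 (1996) 2118--2132.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, arXiv:1502.06134.
\bibitem{Lin} S. Lin, Nonparametric regression using needlet kernels for spherical data, arXiv:1502.04168.
\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.
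\bibitem{NPW} F. J. Narcowich, P. Petrushev, J. D. Ward, Localized tight frames on spheres, SIAM J. Math. Anal. 38 (2006) 574--594.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
\bibitem{Tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{VC} V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264--280.
\end{thebibliography}
\end{document}
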